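# Identification of the Factors of a Data Manifold at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ samples from a closed $d$-dimensional manifold $M\subset\mathbb R^D$, the manifold factorization problem (MFP) is to write $M$ as a Riemannian product with as many factors as possible. The MFP is the geometric form of unsupervised disentangling. To our knowledge, no finite-sample guarantee was available for general factors. This paper determines the minimax rates. Let $M$ have smoothness $\beta\ge3$, let the noise be at most $\sigma$, and put $h_n=\max\{(\log n/n)^{1/d},\sigma^{1/\beta}\}$. The tangent spaces of the factors can be estimated at rate $h_n^{\beta-1}$, in polynomial time. The maps that exchange one factor between two data points can be estimated at rate $h_n^\beta$. Both rates are optimal, logarithms included. The factors may be statistically dependent, and their number, dimensions and topology are unknown. A spectral gap is needed only to avoid splitting a factor further, and we determine the order of the smallest gap that suffices.

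## 1 Introduction

A disentangled representation separates the factors of variation of the data, so that one can be changed while the others stay fixed [7]. Statistical independence alone does not identify such factors [12]. A geometric alternative assumes that the data manifold is a Riemannian product and looks for its factors [15, 18]. We ask how accurately this can be done from finitely many samples. We first state the problem and then explain its meaning for disentangling.

### 1.1 Problem Statement

Every submanifold $M\subset\mathbb R^D$ below is smooth, compact, connected and without boundary, and carries the induced metric.

**Definition 1.** A *splitting* of $M$ is a Riemannian isometry $M\cong A\times B$ with $\dim A\ge1$. Its *projector* $P(x)\in\mathbb R^{D\times D}$ is the orthogonal projector onto the part of $T_xM$ tangent to $A$. Its *swap map* $\mu_P:M\times M\to M$ is
$$\mu_P\big((a,b),(a',b')\big)=(a',b).$$
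A manifold is *prime* if $B$ is a point in each of its splittings.

By induction on the dimension, $M\cong M_1\times\dots\times M_m$ with prime factors. Their projectors $P_1,\dots,P_m$ are unique up to order [5]. We write $\mu_j=\mu_{P_j}$.

**Definition 2.** Fix integers $D>d\ge2$ and $\beta\ge3$, and numbers $\tau,L,f_0>0$. The class $\mathcal M$ consists of the $d$-dimensional $M\subset\mathbb R^D$ with the following properties.

- The reach is at least $\tau$: every point at distance less than $\tau$ from $M$ has a unique nearest point on $M$.
- For each $p\in M$, the set $M\cap B(p,\tau/4)$ lies in a graph over the $\tau/4$-ball of $T_pM$, whose derivatives up to order $\beta$ are bounded by $L$.
- The volume is at most $1/f_0$.

**The Manifold Factorization Problem (MFP).** Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with an unknown density $f\ge f_0$ on an unknown $M\in\mathcal M$. We observe $Y_i=X_i+\xi_i$, where the $\xi_i$ are arbitrary vectors of length at most $\sigma$. The task is to estimate $m$, the projectors $P_j$ and the swap maps $\mu_j$. The class parameters and $\sigma$ are known.

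**Error Measure.** The domain $M$ is itself unknown. We therefore estimate the graphs
$$\operatorname{Gr}P_j=\{(x,P_j(x)):x\in M\},\qquad \operatorname{Gr}\mu_j=\{(x,y,\mu_j(x,y)):x,y\in M\}$$
in the Hausdorff distance $d_H$.

### 1.2 Disentangling: A Case Study

Suppose that data are generated as $X=F(s_1,\dots,s_m)$. The latent variable $s_j\in M_j$ may be an angle, a direction of illumination or a three-dimensional pose. The decoder $F$ is an unknown isometric embedding. It may mix the variables nonlinearly, so its image need not be a Cartesian product in any linear coordinates. The $s_j$ may also be correlated.

The range of $P_j(x)$ consists of the directions in which only $s_j$ changes. The point $\mu_j(x,y)$ is the result of editing $x$ so that it has the $j$th attribute of $y$.

Two questions arise. Is learning these objects harder than learning $M$, given that holonomy and curvature involve higher derivatives? Or is it easier, with a rate governed by the dimension of the largest factor? We show that the answer to both is no.

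### 1.3 A Short Review and Our Contribution

The closest work is the GEOMANCER algorithm of Pfau, Higgins, Botev and Racanière [15]. It computes nearly parallel symmetric tensor fields from a connection Laplacian and diagonalizes them jointly. It is justified at the population level, through de Rham's theorem. Spectral convergence of connection Laplacians is known [17], but parallelism alone does not solve the MFP. It misses the factors of a flat torus, and it reports factors for some manifolds that are not products (Section 3).

Zhang, Moscovich and Singer [18] factor a manifold through multiplicative relations among Laplacian eigenvectors. Horan, Richardson and Weiss [8] prove identifiability for locally isometric decoders with independent non-Gaussian Euclidean latent variables. To our knowledge, none of these works gives a rate for the MFP. Without product structure, minimax rates are known for the manifold, its tangent spaces and its metric [1, 2, 9].

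Our contribution has four parts.

1. We give linear equations whose solution space is exactly $\operatorname{span}\{P_j\}$ on every closed manifold. Approximate solutions approximately commute with each $P_j$, with an explicit constant that involves no spectral gap.
2. We give a polynomial-time algorithm that turns any $\delta$-accurate estimate of $M$ and its tangent spaces into an $O(\delta)$-accurate factorization.
3. We prove a rigidity theorem that gives swap maps one more order of accuracy.
4. We prove matching lower bounds. The exponent involves the total dimension $d$ even when the factors are known to be independent circles.

Several ingredients have precedents. Detecting additive structure from Hessians goes back at least to Lin [11]. Block diagonalization through an approximate commutant is due to Maehara and Murota [13]. Cai and Li [4] split recursively into two blocks at a spectral gap, and they distinguish a modulus of irreducibility from a modulus of nonequivalence. We use both devices. Approximating parallel transport by aligning nearby tangent spaces is standard [16].

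Section 2 states the results, Section 3 gives two examples, and Section 4 concludes. All proofs are in the appendix.

**Notation.** We write $\rho$ for geodesic distance, $\Delta$ for geodesic diameter, $\Pi(p)$ for the projector onto $T_pM$, and $\operatorname{pr}$ for the nearest-point map onto $M$. Matrix norms are Frobenius norms, $\|\cdot\|_\infty$ is the supremum over $M$, and $[S,T]=ST-TS$. The measure $d\theta$ on a unit sphere is the uniform probability measure. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $d,D,\beta,\tau,L,f_0$.

## 2 Main Results

Section 2.1 treats a known manifold. Section 2.2 treats estimation.

### 2.1 Identification from the Exact Metric

A *field* is a smooth map $S:M\to\mathbb R^{D\times D}$ with $S=S^\top=\Pi S\Pi$. Its covariant derivative is $\nabla_vS=\Pi(\partial_vS)\Pi$. For $x,y\in M$ and $0\le r\le\tau$, put
$$H_{x,r}(y)=\int_{\theta\in T_yM,\ |\theta|=1}\rho^2\big(x,\exp_y(r\theta)\big)\,\theta\theta^\top\,d\theta .$$
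Up to scaling and a scalar matrix, this is a finite-difference Hessian of $\rho^2(x,\cdot)$ at $y$. It is also defined on the cut locus of $x$.

**Definition 3.** The *defect* of a field $S$ is
$$\mathcal E(S)=\max\Big\{\sup_{|v|=1}\|\nabla_vS\|,\ \sup_{x,y,r}\big\|[S(y),H_{x,r}(y)]\big\|\Big\}.$$
We write $\mathscr N(M)$ for the linear space of fields with zero defect.

**Theorem 2.1.** *Let $P$ be the projector of a splitting of $M\in\mathcal M$. Then $\mathcal E(P)=0$, and every field $S$ satisfies*
$$\|[P,S]\|_\infty\le \frac{3d(d+2)(1+4\tau\Delta^2)}{\tau^2}\,\mathcal E(S).$$

**Theorem 2.2.** *For every $M\in\mathcal M$, we have $\mathscr N(M)=\operatorname{span}\{P_1,\dots,P_m\}$.*

**Remark 1.** In joint block diagonalization, a lower bound on the modulus of nonequivalence is a hypothesis that keeps distinct blocks from mixing [4]. Theorem 2.1 supplies such a bound for every closed manifold, even when factors are flat or isometric to each other.

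A prime factor can still be very close to a product. The next quantity measures this.

**Definition 4.** The *modulus of irreducibility* of $M$ is
$$\omega(M)=\inf_{S\notin\mathscr N(M)}\frac{\mathcal E(S)}{\min_{T\in\mathscr N(M)}\|S-T\|_\infty}.$$

We show in Section 6.2 that $\omega(M)>0$.

### 2.2 Identification from Data

#### 2.2.1 The Deterministic Case

**Definition 5.** A *$\delta$-cloud* of $M$ is a finite family $(Z_a,\widehat\Pi_a)_{a=1}^N$ of points and rank-$d$ orthogonal projectors such that
$$d_H(\{Z_a\},M)\le\delta,\qquad \|\widehat\Pi_a-\Pi(p_a)\|\le\delta,\quad\text{where }p_a=\operatorname{pr}(Z_a).$$
The range of $\widehat\Pi_a$ is denoted by $\widehat T_a$. Two indices are *adjacent* if $|Z_a-Z_b|\le4\delta$.

Fix a constant $\Lambda$ with $\Lambda\ge\Delta+1$ throughout $\mathcal M$. We first approximate the exponential map.

> **Algorithm 1** (Geodesic shooting)
>
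> **Input:** An index $a$ and a vector $v\in\widehat T_a$ with $|v|\le\Lambda$.
>
> 1. Set $k=\lceil1/\delta\rceil$, $z=Z_a$ and $w=v$.
> 2. Repeat $k$ times: put $z'=z+w/k$, find a point $Z_b$ nearest to $z'$, and update $z=Z_b+\widehat\Pi_b(z'-Z_b)$ and $w=\widehat\Pi_bw$.
>
> **Output:** $\widehat{\exp}_a(v)=z$.

Let $\hat v_{ab}$ be a shortest vector $v$ in a $\delta$-net of the $\Lambda$-ball of $\widehat T_a$ such that $|\widehat{\exp}_a(v)-Z_b|\le C_0\delta$.

For $r\in\delta\mathbb Z\cap[0,\tau]$, let $\widehat H_{b,r}(a)$ be the average of $|\hat v_{b,c(\theta)}|^2\theta\theta^\top$ over unit vectors $\theta\in\widehat T_a$. Here $Z_{c(\theta)}$ is a point nearest to $\widehat{\exp}_a(r\theta)$. The average uses a quadrature rule with $O(\delta^{1-d})$ nodes, nonnegative weights summing to one, and error at most $\delta$ on 1-Lipschitz functions.

Let $\mathcal K$ be the set of families $S=(S_a)$ of symmetric matrices with $S_a=\widehat\Pi_aS_a\widehat\Pi_a$ and
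$$\|S_a\|\le\sqrt d,\qquad \|S_a-\widehat\Pi_aS_b\widehat\Pi_a\|\le C_1\delta^2\ \ (a,b\text{ adjacent}),\qquad \|[S_a,\widehat H_{b,r}(a)]\|\le C_1\delta\ \ (\text{all }a,b,r).$$
The constants $C_0$ and $C_1$ are fixed in Lemmas 5.3 and 5.4. The set $\mathcal K$ is symmetric about zero and is defined by second-order cone constraints.

> **Algorithm 2** (MFP by repeated bisection)
>
> **Input:** A $\delta$-cloud and the number $\delta$.
>
> 1. Start with a list containing the single unmarked projector $\widehat\Pi_1$.
> 2. While the list contains an unmarked $Q$, do the following.
>    - Choose an orthonormal basis $e_1,\dots,e_q$ of its range. For all $s<t$, maximize each of $e_s^\top S_1e_t$ and $e_s^\top S_1e_s-e_t^\top S_1e_t$ over $S\in\mathcal K$, to additive accuracy $1/(8d)$.
>    - If no value found reaches $1/(8d)$, mark $Q$.
>    - Otherwise take an $S$ that reaches this value. Cut the spectrum of $QS_1Q$ on the range of $Q$ at its widest gap, and replace $Q$ by the two spectral projectors.
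> 3. Let $Q_1,\dots,Q_{\hat m}$ be the final list. For each $a$, take a shortest chain $1=a_1,\dots,a_k=a$ of adjacent indices, and put $W_a=\widehat\Pi_{a_k}\cdots\widehat\Pi_{a_1}$.
>
> **Output:** $\hat m$ and the matrices $\widehat P_{i,a}=W_aQ_iW_a^\top$.

For $I\subset\{1,\dots,\hat m\}$, write $\widehat P_{I,a}=\sum_{i\in I}\widehat P_{i,a}$.

**Theorem 2.3.** *Given a $\delta$-cloud of $M\in\mathcal M$ with $\delta\le c$, Algorithm 2 uses a number of arithmetic operations polynomial in $N$ and $1/\delta$. Its output has the following properties.*

**(I)** *There are projector fields $\bar Q_1,\dots,\bar Q_{\hat m}$ with sum $\Pi$ such that $\mathcal E(\bar Q_i)\le C\delta$ and $\|\widehat P_{i,a}-\bar Q_i(p_a)\|\le C\delta$.*

**(II)** *There is a partition of $\{1,\dots,\hat m\}$ into nonempty sets $I_1,\dots,I_m$ such that, for all $j,a,b$,*
$$\|\widehat P_{I_j,a}-P_j(p_a)\|\le C\delta,\qquad \big|\widehat{\exp}_a(\widehat P_{I_j,a}\hat v_{ab})-\mu_j(p_a,p_b)\big|\le C\delta .$$

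**(III)** *If $\omega(M)\ge C\delta$, then $\hat m=m$.*

**Remark 2.** Parts (I) and (II) do not involve $\omega(M)$. The algorithm never merges two factors. It subdivides a factor only into pieces that satisfy the splitting equations to the accuracy of the data.

The next theorem shows that swap maps are more stable than projectors.

**Theorem 2.4.** *Let $P,P'$ be the projectors of splittings of $M,M'\in\mathcal M$, and let $\epsilon\le c$. If $d_H(M,M')\le\epsilon$ and $d_H(\operatorname{Gr}P,\operatorname{Gr}P')\le\sqrt\epsilon$, then*
$$d_H(\operatorname{Gr}\mu_P,\operatorname{Gr}\mu_{P'})\le C\epsilon .$$

#### 2.2.2 The Sampled Case

Recall that $h_n=\max\{(\log n/n)^{1/d},\sigma^{1/\beta}\}$.

**Theorem 2.5.** *Let $h_n\le c$. There is an estimator that returns an integer $\hat m$, and sets $\widehat G_I$ and $\widehat\Sigma_I$ for each $I\subset\{1,\dots,\hat m\}$, with the following guarantee. For every instance of the MFP, with probability at least $1-1/n$, there is a partition $I_1,\dots,I_m$ of $\{1,\dots,\hat m\}$ such that:*

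**(I)** $d_H(\widehat G_{I_j},\operatorname{Gr}P_j)\le Ch_n^{\beta-1}$ *for all $j$;*

**(II)** $d_H(\widehat\Sigma_{I_j},\operatorname{Gr}\mu_j)\le Ch_n^{\beta}$ *for all $j$;*

**(III)** *if $\omega(M)\ge Ch_n^{\beta-1}$, then $\hat m=m$ and each $I_j$ is a singleton.*

*The integer $\hat m$ and the sets $\widehat G_I$ are computed with $n^{O(1)}$ arithmetic operations.*

**Theorem 2.6.** *Let $D\ge2d+1$. Let $\tau$ and $f_0$ be sufficiently small, and $L$ sufficiently large, in terms of $d,D,\beta$. Let $h_n\le c$.*

**(I)** *For every set-valued estimator $\widehat G$ there is an instance, with $M$ isometric to $(S^1)^d$ and $f$ uniform, on which*
$$\min_j d_H(\widehat G,\operatorname{Gr}P_j)\ge ch_n^{\beta-1}$$
*with probability at least $1/4$. The same holds with $\operatorname{Gr}\mu_j$ and $ch_n^\beta$.*

**(II)** *There are two instances, with $m=d$ and $m=1$ respectively and both with $\omega(M)\ge ch_n^{\beta-1}$, such that every estimator of $m$ errs on one of them with probability at least $\frac12n^{-1/2}$. If $\log n$ is replaced by $1$ in $h_n$, this probability is at least $1/4$.*

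**Remark 3.** The two estimation rates are therefore minimax optimal. They coincide with the rates for tangent spaces and for the manifold itself [1]. The condition on $\omega(M)$ in Theorem 2.5 is optimal at confidence $1-1/n$, and optimal up to a logarithmic factor at constant confidence.

**Remark 4.** The estimator $\widehat\Sigma_I$ is defined by a search over $\mathcal M$, and we do not claim that it is efficient. In polynomial time, Theorem 2.3 gives the swap maps at rate $h_n^{\beta-1}$.

## 3 Examples

Two exact calculations show why the defect includes the matrices $H_{x,r}$.

**Example 1.** On $(\mathbb R/2\pi\mathbb Z)^2$, every constant symmetric matrix is parallel, so parallelism does not single out the two circles. Take $y=0$ and $x=(\pi,0)$. Then $\rho^2(x,r\theta)=\pi^2+r^2-2\pi r|\theta_1|$, and
$$H_{x,r}(y)=\frac{\pi^2+r^2}{2}I-\frac{4r}{3}\operatorname{diag}(2,1).$$
For $r>0$, only diagonal matrices commute with this matrix.

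**Example 2.** Let $M$ be the quotient of $S^2\times S^2$ by $(a,b)\sim(-a,-b)$. The two coordinate projectors descend to parallel fields. Their leaves through $[a,b]$ meet again at $[-a,b]=[a,-b]$, so they do not come from a splitting. By Theorem 2.2, the matrices $H_{x,r}$ reject them.

## 4 Conclusion

We determined the minimax rates for factoring a closed data manifold. Disentangling costs no more than estimating the manifold and its tangent spaces, and product structure does not improve the exponent. The modulus of irreducibility governs only whether a factor is subdivided. Our results do not cover manifolds with boundary or unknown class parameters, and the lower bounds assume $D\ge2d+1$. An efficient estimator of the swap maps at rate $h_n^\beta$ remains to be found.

# Appendix

## 5 Preliminary

We use two classical theorems.

- **De Rham's theorem** [10, Ch. IV]. If a complete simply connected Riemannian manifold has a parallel distribution $E$, then it is a Riemannian product with factors tangent to $E$ and $E^\perp$.
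- **Liouville's theorem.** The geodesic flow $\varphi_t$ preserves the measure $dy\,d\theta$ on the unit tangent bundle.

For symmetric $d\times d$ matrices $U,V$, the fourth moments of the sphere give
$$\int(\theta^\top U\theta)(\theta^\top V\theta)\,d\theta=\frac{\operatorname{tr}U\operatorname{tr}V+2\operatorname{tr}(UV)}{d(d+2)}.\tag{1}$$
If $\mathcal P$ is parallel transport along a curve of length $\ell$ from $x$ to $y$, then integrating $\nabla S$ gives
$$\|S(y)-\mathcal PS(x)\mathcal P^{-1}\|\le\ell\,\mathcal E(S).\tag{2}$$

The first lemma collects standard consequences of Definition 2; see [1, 3, 6, 14].

**Lemma 5.1.** *Let $M\in\mathcal M$.*

*(a) On the $\tau/2$-neighbourhood of $M$, the map $\operatorname{pr}$ has first and second derivatives bounded by $C$. Its differential at $p\in M$ is $\Pi(p)$. It is $\tau/(\tau-\epsilon)$-Lipschitz on the $\epsilon$-neighbourhood.*

*(b) The second fundamental form is bounded by $1/\tau$ and is $C$-Lipschitz. The injectivity radius is at least $\pi\tau$. On pairs at distance at most $\tau$, the second derivatives of $\rho^2$ are bounded by $C$.*

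*(c) Balls of radius $r\le\tau$ in $M$ have volume at least $cr^d$. Moreover, $\Delta\le C$ and $\rho(x,y)\le C|x-y|$.*

By (b), the geodesic equation has a $C$-Lipschitz right-hand side for speeds at most $\Lambda$. Hence $\exp$ is $C$-Lipschitz on this range.

Two $d$-planes whose projectors are $\epsilon$-close are related by a linear isometry that moves unit vectors by $O(\epsilon)$. It follows that $H_{x,r}(y)$ is $C$-Lipschitz in $(x,y,r)$. The projector of a splitting is also $C$-Lipschitz, since it is parallel and so $\partial P=(\partial\Pi)P+P(\partial\Pi)$.

In Lemmas 5.2–5.4, we fix a $\delta$-cloud with $\delta\le c$.

**Lemma 5.2.** *(a) If orthogonal projectors $R_1,R_2,R_3$ are pairwise $O(\delta)$-close, then $R_1R_2R_3=R_1R_3+O(\delta^2)$.*

*(b) Let $p,p'\in M$ be $O(\delta)$-close, and let $\mathcal P$ be transport along the short geodesic between them. Then $\Pi(p')u=\mathcal Pu+O(\delta^2)|u|$ for $u\in T_pM$.*

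*(c) If in addition $Z_a,Z_b$ are $O(\delta)$-close to $p$, and $w\in\widehat T_a$, then*
$$\Pi(p')\widehat\Pi_bw=\mathcal P\,\Pi(p)w+O(\delta^2)|w|.$$

*Proof.* In (a), the difference is the product of $R_1(I-R_2)$ and $(I-R_2)R_3$, and both are $O(\delta)$.

For (b), let $u(t)$ be parallel along the geodesic. Its derivative is normal to $M$ and has size $O(|u|)$, so $\Pi(p')\dot u=O(\delta)|u|$. Integrate over a length $O(\delta)$.

For (c), two uses of (a) give $\Pi(p')\widehat\Pi_b\widehat\Pi_a=\Pi(p')\Pi(p)\widehat\Pi_a+O(\delta^2)$. Now apply (b). ∎

**Lemma 5.3.** *We have $\widehat{\exp}_a(v)=\exp_{p_a}(\Pi(p_a)v)+O(\delta)$. If $C_0$ is large enough, then $\hat v_{ab}$ exists, and*
$$|\hat v_{ab}|=\rho(p_a,p_b)+O(\delta),\qquad \widehat H_{b,r}(a)=H_{p_b,r}(p_a)+O(\delta).$$

*Proof.* Consider a step $(z,w)\mapsto(z^+,w^+)$ of Algorithm 1, and suppose that $z$ is within $2\delta$ of $M$. Then $|z'-Z_b|\le(\Lambda+3)\delta$. The vector $z^+-Z_b$ lies in $\widehat T_b$ and has length $O(\delta)$, so $z^+$ is within $\delta+O(\delta^2)\le2\delta$ of $M$. Thus all iterates stay within $2\delta$ of $M$. The length of $w$ never increases.

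Put $p=\operatorname{pr}(z)$ and $u=\Pi(p)w$, and define $p^+,u^+$ in the same way. We have
$$z^+-p=(z-p)+w/k-(I-\widehat\Pi_b)(z'-Z_b).$$
Applying $\Pi(p)$ gives $u/k+O(\delta^2)$. Lemma 5.1(a) then gives $p^+=p+u/k+O(\delta^2)$, and Lemma 5.2 gives $u^+=\Pi(p^+)u+O(\delta^2)$. The exact geodesic flow satisfies the same two expansions. Therefore
$$(p^+,u^+)=\varphi_{1/k}(p,u)+O(\delta^2).$$
The map $\varphi_{1/k}$ is $(1+C/k)$-Lipschitz, so the error after $k$ steps is $O(\delta)$.

Let $u$ be a shortest vector with $\exp_{p_a}u=p_b$. For large $C_0$, the net point nearest to $\widehat\Pi_au$ is admissible in the definition of $\hat v_{ab}$, and its length is at most $|u|+\delta$. Conversely, every admissible $v$ satisfies $\rho(p_a,p_b)\le|v|+O(\delta)$. This proves the distance estimate.

Finally, identify $\widehat T_a$ with $T_{p_a}M$ by an isometry that moves unit vectors by $O(\delta)$. The integrands defining $\widehat H$ and $H$ then differ by $O(\delta)$, and the latter is $C$-Lipschitz. ∎

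Put $o=p_1$. Fix such an isometry $U:\widehat T_1\to T_oM$, and extend it by zero on $\widehat T_1^\perp$.

**Lemma 5.4.** *(a) If $C_1$ is large enough, then for every projector field $P$ with $\mathcal E(P)=0$, the family $S_a=\widehat\Pi_aP(p_a)\widehat\Pi_a$ lies in $\mathcal K$.*

*(b) For every $S\in\mathcal K$ there is a field $\bar S$ with $\bar S(o)=US_1U^\top$, $\|\bar S\|_\infty\le C$ and $\mathcal E(\bar S)\le C\delta$.*

*Proof.* (a) The norm constraint is clear, and the commutator constraint follows from Lemma 5.3. For adjacent $a,b$, Lemma 5.2 and the parallelism of $P$ give
$$\widehat\Pi_aS_b\widehat\Pi_a=\widehat\Pi_a\Pi(p_a)P(p_b)\Pi(p_a)\widehat\Pi_a+O(\delta^2)=S_a+O(\delta^2).$$

(b) Using a maximal $\delta/2$-separated subset of the cloud, choose a smooth partition of unity $(\chi_a)$ on $M$ with $\chi_a$ supported in $B(Z_a,2\delta)$ and $\sum_a|\nabla\chi_a|\le C/\delta$. Put
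$$T(p)=\sum_a\chi_a(p)\,\Pi(p)S_a\Pi(p).$$
Any two indices $a,b$ that are active at $p$ are adjacent. Lemma 5.2(a) and the adjacency constraint give $\Pi(p)(S_a-S_b)\Pi(p)=O(\delta^2)$. Since $\sum_a\nabla\chi_a=0$, the terms of $\nabla T$ containing $\nabla\chi_a$ sum to $O(\delta)$. The other terms are $O(\delta)$ because $\Pi(\partial\Pi)\Pi=0$ and $(I-\Pi(p))S_a=O(\delta)$.

Next, $T(p)=S_a+O(\delta)$ for each active $a$. Every $H_{x,r}(p)$ is within $O(\delta)$ of some $\widehat H_{b,r'}(a)$. Hence $\mathcal E(T)=O(\delta)$.

The constant matrix $R=US_1U^\top-T(o)$ is $O(\delta)$. The field $\bar S=T+\Pi R\Pi$ has all the required properties. ∎

The last lemma is a version of local polynomial estimation [1].

**Lemma 5.5.** *Let $h_n\le c$. From $Y_1,\dots,Y_n$ one can compute in polynomial time a union $\widehat M$ of polynomial patches and a family $(Z_a,\widehat\Pi_a)$ with the following property. With probability at least $1-1/n$, we have $d_H(\widehat M,M)\le Ch_n^\beta$, and the family is a $\delta$-cloud with $\delta=Ch_n^{\beta-1}$ and $N=O(\delta^{-d})$.*

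*Proof.* Let $h$ be a large constant multiple of $h_n$, so that $\sigma\le h^\beta$. By Lemma 5.1(c) and a union bound over an $h/2$-net, the $X_i$ are $h$-dense in $M$ with probability at least $1-1/n$. Work on this event. Keep a maximal $h$-separated subset of the $Y_i$. Every point of $M$ is within $3h$ of a kept point.

Put $R=16\beta^2h$. Fix a kept point $Y_i$ and take it as the origin. There are $O(1)$ kept points within distance $2R$. They lie within $O(h^2)$ of the plane $T_{X_i}M$, and their projections are $4h$-dense in its $R$-ball. Their leading $d$-dimensional singular subspace $E$ therefore makes an angle $O(h)$ with this plane. Near the origin, $M$ is the graph of a map $\phi$ from $E$ to $E^\perp$ with $C^\beta$ norm at most $C$.

Fit to these points, by least squares, the graph over $E$ of a polynomial $q$ of degree less than $\beta$. The Taylor polynomial $q_0$ of $\phi$ has residuals $O(h^\beta)$. Hence $q-q_0=O(h^\beta)$ at the design points.

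Every point of the $R$-ball of $E$ is within $8h$ of a design point in that ball. Markov's inequality for polynomials on a ball gives, for each coordinate $g$ of $q-q_0$,
$$\sup|\nabla g|\le(\beta^2/R)\sup|g|.$$
Thus $\sup|g|\le Ch^\beta+\frac12\sup|g|$. It follows that $q-\phi=O(h^\beta)$ and $\nabla q-\nabla\phi=O(h^{\beta-1})$ on the ball.

Let $\widehat M$ be the union of these graphs over the $4h$-balls. On each patch, take a grid of mesh $h^{\beta-1}$ together with the tangent planes of the patch. This is the required cloud. ∎

## 6 Proof

### 6.1 Proof of Theorem 2.1

Write $M=A\times B$, $P^\perp=\Pi-P$ and $\theta=(\theta_A,\theta_B)$. We may assume that $\dim B\ge1$.

The field $P$ is parallel. The function $\rho^2(x,\exp_y(r\theta))$ is a function of $\theta_A$ plus a function of $\theta_B$. Each term integrates to zero against $\theta_A\theta_B^\top$, by changing the sign of the other variable. So $H_{x,r}(y)$ is block diagonal, and $\mathcal E(P)=0$.

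Now put $e=\mathcal E(S)$, $R=PSP^\perp$ and $s=\|R\|_\infty$. Define
$$W=RR^\top-\frac{\|R\|^2}{\dim B}P^\perp,\qquad w(y,\theta)=\theta^\top W(y)\theta .$$
Since $\operatorname{tr}W=0$, we have $\int w(y,\theta)\,d\theta=0$ for every $y$. Since $\|\nabla_vR\|\le e$ for unit $v$,
$$|w\circ\varphi_{-\tau}-w|\le4\tau se.\tag{3}$$

Fix $a_0\in A$ and put $g(a,b)=\rho_A^2(a_0,a)$. For $y=(a,b)$, take $x=(a_0,b)$ and $H=H_{x,\tau}(y)$. The injectivity radius exceeds $\tau$, so
$$\rho^2(x,\exp_y(\tau\theta))=g(\exp_y(\tau\theta))+\tau^2|\theta_B|^2 .$$
This function is invariant under orthogonal maps of $\theta_B$. Hence $H=H_A\oplus\lambda I$ for a scalar $\lambda$, and $P[H,S]P^\perp=(H_A-\lambda I)R$. Taking the inner product with $R$ gives $|\operatorname{tr}(HW)|\le se$. On the other hand, (1) gives
$$\operatorname{tr}(HW)=\int g(\exp_y(\tau\theta))\,w(y,\theta)\,d\theta-\frac{2\tau^2}{d(d+2)}\|R(y)\|^2 .$$

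Average this identity over $y$ with respect to normalized volume. By Liouville's theorem, the first term on the right becomes
$$\iint g(z)\,w(\varphi_{-\tau}(z,\theta))\,d\theta\,dz .$$
This would vanish if $w\circ\varphi_{-\tau}$ were replaced by $w$. By (3), its absolute value is at most $4\tau\Delta^2se$. Therefore
$$\frac{2\tau^2}{d(d+2)}\int\|R(y)\|^2\,dy\le(1+4\tau\Delta^2)se .$$

If $s>2\Delta e$, then (2) gives $\|R(y)\|\ge s/2$ everywhere, and so
$$s\le2d(d+2)\tau^{-2}(1+4\tau\Delta^2)e.$$
This also holds if $s\le2\Delta e$, because $\Delta\ge\tau$. Finally, $\|[P,S]\|=\sqrt2\,\|R\|$. ∎

### 6.2 Proof of Theorem 2.2

Theorem 2.1 shows that every $P_j$ lies in $\mathscr N(M)$. Conversely, a field in $\mathscr N(M)$ is parallel, so its eigenvalues are constant. Its spectral projectors are polynomials in it and also have zero defect. It therefore suffices to treat a projector field $Q\in\mathscr N(M)$ with $Q\ne0,\Pi$.

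*Step 1: $Q$ is the projector of a splitting.* By de Rham's theorem, the universal cover of $M$ is a product $\tilde A\times\tilde B$, with $\tilde A$ tangent to the lift of $Q$. Fix $x\in M$, and let $\ell$ be the lift of $\rho^2(x,\cdot)$.

Take compactly supported smooth vector fields $V$ on $\tilde A$ and $V'$ on $\tilde B$, and put $w(y,\theta)=\langle V,\theta\rangle\langle V',\theta\rangle$. Since $Q$ commutes with every $H_{x,r}$, Liouville's theorem gives
$$0=\int V^\top H_{x,r}V'\,dy=\iint\ell(z)\,w(\varphi_{-r}(z,\theta))\,d\theta\,dz\qquad(0\le r\le\tau).$$
Differentiate twice at $r=0$. A term in which both derivatives fall on the same factor of $w$ is odd in $\theta_A$ or in $\theta_B$, so it integrates to zero. The remaining term is $2\langle\nabla_\theta V,\theta\rangle\langle\nabla_\theta V',\theta\rangle$. By (1),
$$\int\ell\,(\operatorname{div}V)(\operatorname{div}V')\,dz=0 .$$
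On a connected manifold, every compactly supported smooth function of integral zero is the divergence of a compactly supported vector field. Let both divergences approach differences of point masses. Since $\ell$ is continuous, we obtain
$$\ell(a,b)+\ell(a',b')=\ell(a',b)+\ell(a,b').\tag{4}$$

A deck transformation preserves the lift of $Q$, so it has the form $(\gamma_A,\gamma_B)$. Given $(a,b)$, let $x$ be its image in $M$, and apply (4) with $(a',b')=(\gamma_Aa,\gamma_Bb)$. The left side is zero and $\ell\ge0$. Hence $(\gamma_Aa,b)$ also lies over $x$.

As $(a,b)$ was arbitrary, $(\gamma_A,\mathrm{id})$ is a deck transformation. The deck group is thus a product $G_A\times G_B$, and $M=(\tilde A/G_A)\times(\tilde B/G_B)$.

*Step 2: $Q$ is a sum of some of the $P_j$.* By Theorem 2.1, $Q$ commutes with $P_j$. So $QP_j$ is a projector field with zero defect. If it is nonzero, Step 1 gives a splitting $M=A\times B$ with projector $QP_j$.

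Each leaf of $P_j$ is then a union of $A$-leaves. It is therefore a Riemannian product of $A$ and a submanifold of $B$. Since $M_j$ is prime, $QP_j=P_j$. Summing $QP_j\in\{0,P_j\}$ over $j$ proves the theorem. ∎

To see that $\omega(M)>0$, suppose otherwise. Then there are fields $S_k$ with $\mathcal E(S_k)\to0$ whose norm and distance to $\mathscr N(M)$ both equal one. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. By (2), the limit is invariant under parallel transport, hence smooth and parallel. It also commutes with all $H_{x,r}$. So it lies in $\mathscr N(M)$, a contradiction.

### 6.3 Proof of Theorem 2.3

There are at most $d-1$ bisections. Each cone program has polynomial size. Its feasible set is bounded and contains a ball of radius $c\delta^2$ about zero. This gives the operation count.

**(I)** We show by induction that each projector $Q$ in the list has a projector field $\bar Q$ with
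$$\bar Q(o)=UQU^\top,\qquad \mathcal E(\bar Q)\le C\delta,$$
and that these fields sum to $\Pi$. Initially $\bar Q=\Pi$.

Suppose that $Q$ is bisected using $S\in\mathcal K$. The extreme eigenvalues of $QS_1Q$ on the range of $Q$ differ by at least $1/(8d)$. The widest gap therefore has length at least $1/(8d^2)$. Let $\lambda$ be its midpoint, take $\bar S$ from Lemma 5.4(b), and put
$$T=\bar Q(\bar S-\lambda\Pi)\bar Q-(\Pi-\bar Q).$$
Covariant derivatives and commutators satisfy the Leibniz rule, so $\mathcal E(T)\le C\delta$.

On $T_oM$, all eigenvalues of $T$ have absolute value at least $1/(16d^2)$. By (2), they have absolute value at least $1/(32d^2)$ on every tangent space. Hence the positive spectral projector $\bar Q_+$ of $T$ is smooth. Its range lies in that of $\bar Q$.

Let $\partial$ denote a covariant derivative or the commutator with some $H_{x,r}$. In an eigenbasis of $T$, the $(s,t)$ entry of $\partial\bar Q_+$ is zero if the eigenvalues $\lambda_s,\lambda_t$ have the same sign. Otherwise it is $(\partial T)_{st}/|\lambda_s-\lambda_t|$. Thus $\mathcal E(\bar Q_+)\le16d^2\mathcal E(T)$. The fields $\bar Q_+$ and $\bar Q-\bar Q_+$ complete the induction. The constant is enlarged at most $d-1$ times.

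Subdividing a minimizing geodesic shows that each chain in Step 3 of Algorithm 2 has $O(1/\delta)$ links. Let $\mathcal P$ be transport along the broken geodesic through the corresponding points $p_{a_i}$. This curve has length $O(1)$. Summing the errors in Lemma 5.2(c) gives $W_a=\mathcal PU+O(\delta)$. Now (2) yields $\widehat P_{i,a}=\bar Q_i(p_a)+O(\delta)$.

**(II)** Let $Q$ be marked. All the tested functionals are at most $1/(4d)$ in absolute value on $\mathcal K$. So for every $S\in\mathcal K$, the matrix of $QS_1Q$ in the chosen basis differs from a scalar matrix by at most $1/(4d)$ in each entry. Its eigenvalues therefore lie in an interval of length $1/2$.

Apply this to the family obtained from $P_j$ in Lemma 5.4(a). The eigenvalues of $\bar QP_j\bar Q$ on the range of $\bar Q(o)$ then lie in an interval of length $1/2+O(\delta)$.

By Theorem 2.1, $[P_j,\bar Q]=O(\delta)$ everywhere. So $\bar QP_j\bar Q$ is idempotent up to $O(\delta)$, and its eigenvalues are within $O(\delta)$ of $\{0,1\}$. On the range of $\bar Q(o)$ they are thus all near $0$ or all near $1$. By continuity, the same alternative holds throughout $M$. Consequently,
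$$P_j\bar Q=O(\delta)\qquad\text{or}\qquad P_j\bar Q=\bar Q+O(\delta).$$
Since $\sum_jP_j=\Pi$, the second case occurs for exactly one $j$. Assign $Q$ to that $j$. This defines the partition and gives
$$P_j=\sum_{i\in I_j}\bar Q_i+O(\delta).$$
In particular, $I_j$ is nonempty. The first estimate now follows from (I).

For the second estimate, put $v=\Pi(p_a)\hat v_{ab}$. Lemma 5.3 gives $\exp_{p_a}v=p_b+O(\delta)$. Geodesics in a product are taken factor by factor, so
$$\exp_{p_a}(P_jv)=\mu_j(p_a,\exp_{p_a}v).$$
The claim follows from Lemma 5.3 and the Lipschitz continuity of $\exp$ and $\mu_j$.

**(III)** If $\omega(M)/\delta$ is large enough, then each $\bar Q_i$ is within $1/4$ of a field $\sum_kc_kP_k$. Suppose that distinct indices $i,i'$ lie in the same $I_j$. Testing on a unit vector in the range of $\bar Q_i(o)$ gives $|c_j-1|\le1/4+O(\delta)$. Testing on a unit vector in the range of $\bar Q_{i'}(o)$ gives $|c_j|\le1/4+O(\delta)$. This is a contradiction. ∎

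### 6.4 Proof of Theorem 2.4

Write $M=A\times B$ and $M'=A'\times B'$. Let $\Phi=(\Phi_A,\Phi_B):M'\to M$ be the nearest-point map.

By Lemma 5.1(a), the nearest-point maps between $M$ and $M'$ increase lengths by a factor of at most $1+C\epsilon$. Their compositions move points by at most $2\epsilon$. Hence, with $\rho'$ the geodesic distance on $M'$,
$$\rho^2(\Phi x,\Phi y)=\rho'(x,y)^2+O(\epsilon).\tag{5}$$
Also $P'(x)=P(\Phi x)+O(\sqrt\epsilon)$ and $d\Phi_x=\Pi(\Phi x)+O(\epsilon)$ on $T_xM'$. It follows that
$$\partial_b\Phi_A=O(\sqrt\epsilon),\qquad\partial_a\Phi_B=O(\sqrt\epsilon).\tag{6}$$
We show that $\Phi_A(a,b)$ in fact varies by only $O(\epsilon)$ with $b$.

Put $r=\tau/4$, and fix $b,b'\in B'$ at distance at most $r$. Define
$$x_a=\Phi_A(a,b),\qquad V_a=\exp_{x_a}^{-1}\Phi_A(a,b').$$
By (6), $|V_a|=O(\sqrt\epsilon)$. For $a,a'\in A'$ at distance at most $2r$, the difference
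$$\rho'\big((a,b'),(a',b)\big)^2-\rho'\big((a,b),(a',b)\big)^2$$
does not depend on $a$ or $a'$. We evaluate it in $M$ using (5).

By Taylor's theorem and Lemma 5.1(b), the factor $A$ contributes $-2\langle V_a,\exp_{x_a}^{-1}x_{a'}\rangle+O(\epsilon)$.

By (6), the factor $B$ contributes $\rho_B^2(\Phi_B(a,b'),\Phi_B(a',b))+O(\epsilon)$. As $a$ and $a'$ range over all of $A'$, each of the two arguments stays within $O(\sqrt\epsilon)$ of a fixed point. A first-order expansion at this fixed pair writes the contribution as $G(a)+F(a')+O(\epsilon)$, with $F$ and $G$ continuous on $A'$.

Subtracting the case $a'=a$, we obtain
$$F(a')-F(a)=2\langle V_a,\exp_{x_a}^{-1}x_{a'}\rangle+O(\epsilon).\tag{7}$$

Put $e(a)=\max F-F(a)$. If $V_a\ne0$, let $\theta=V_a/|V_a|$, and let $a'$ be the $A'$-coordinate of the point of $M'$ nearest to $\exp_{\Phi(a,b)}(r\theta)$. Then $a'$ is within $2r$ of $a$, and (6) gives $\exp_{x_a}^{-1}x_{a'}=r\theta+O(\sqrt\epsilon)$. So (7) implies
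$$2r|V_a|\le e(a)+C\epsilon.\tag{8}$$
Substituting this back into (7) gives $e(a')\le5e(a)+C\epsilon$ for every $a'$ within $2r$ of $a$.

Every point of $A'$ is reached from a maximizer of $F$ in $O(1)$ such steps. Therefore $e=O(\epsilon)$ everywhere, and (8) gives $V_a=O(\epsilon)$. Chaining $O(1)$ steps in $B'$ shows that $\Phi_A(a,b)$ varies by $O(\epsilon)$ with $b$. The same argument shows that $\Phi_B(a,b)$ varies by $O(\epsilon)$ with $a$. Hence
$$\Phi(\mu_{P'}(x,y))=\mu_P(\Phi x,\Phi y)+O(\epsilon).$$
Thus every point of $\operatorname{Gr}\mu_{P'}$ is within $C\epsilon$ of $\operatorname{Gr}\mu_P$. Exchanging $M$ and $M'$ completes the proof. ∎

### 6.5 Proof of Theorem 2.5

Work on the event of Lemma 5.5. Run Algorithm 2 on the resulting cloud, and put $\widehat G_I=\{(Z_a,\widehat P_{I,a})\}_a$. Theorem 2.3 and the Lipschitz continuity of $P_j$ give (I) and (III). The operation count follows because $N$ and $1/\delta$ are $O(n^{\beta-1})$.

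For (II), consider all pairs $(M',P')$, where $M'\in\mathcal M$ and $P'$ is the projector of a splitting of $M'$. The space of compact subsets of a Euclidean space is separable. So we can fix a sequence of such pairs that is dense for the Hausdorff distance between the sets $\operatorname{Gr}P'$. For each $I$, take the first pair in the sequence with
$$d_H(M',\widehat M)<2Ch_n^\beta,\qquad d_H(\operatorname{Gr}P',\widehat G_I)<2Ch_n^{\beta-1},$$
where $C$ bounds the constants in Lemma 5.5 and in (I). Set $\widehat\Sigma_I=\operatorname{Gr}\mu_{P'}$. If there is no such pair, return an arbitrary fixed set.

For $I=I_j$, such a pair exists because $(M,P_j)$ satisfies both inequalities. Since $2\beta-2\ge\beta$, Theorem 2.4 applies to $(M,P_j)$ and $(M',P')$ with $\epsilon$ a constant multiple of $h_n^\beta$. ∎

### 6.6 Proof of Theorem 2.6

Let $M^0=(S^1)^d\subset\mathbb R^{2d}\times\{0\}\subset\mathbb R^D$. Put $\eta=c_0h_n$, where $c_0$ is a small constant, and let $\kappa$ be another small constant.

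Each instance below is the image of $M^0$, with its uniform law, under an ambient map $\Psi$ satisfying
$$\|\Psi-\mathrm{id}\|_{C^\beta}\le C\kappa,\qquad \|\Psi-\mathrm{id}\|_\infty\le C\kappa\eta^\beta .$$
For small $\kappa$, such a map is a diffeomorphism, and the image has reach at least $1/2$ [6, Theorem 4.19]. The graph condition follows from the inverse function theorem, and the density is at least $\frac12(2\pi)^{-d}$. So the instance is admissible.

If $h_n=\sigma^{1/\beta}$, the noise can undo $\Psi$, and all our instances produce the same data. Otherwise we use no noise. In that case, for small $c_0$, a cap $M^0\cap B(z,\eta)$ has probability $q\le\log n/(4n)$. It contains no sample with probability
$$(1-q)^n\ge n^{-1/2}.\tag{9}$$

**(I)** We use a smooth form of the classical bending of a cap cut off by a hyperplane. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. For $z\in M^0$, put
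$$\nu=z/\sqrt d,\qquad \zeta(x)=1-|x-z|^2/\eta^2,\qquad \vartheta(t)=\kappa\eta^{\beta-2}\chi(t),$$
and let $e_D$ be the last coordinate vector. Define
$$\Psi_z(x)=x+\frac{\eta^2}{2\sqrt d}\int_0^{\zeta(x)}\big[(\cos\vartheta(t)-1)\nu+\sin\vartheta(t)\,e_D\big]\,dt .$$
This map is the identity outside $B(z,\eta)$ and satisfies the bounds above.

For $v\in T_xM^0$ we have $\langle x,v\rangle=0$, so $d\zeta(v)=2\sqrt d\,\langle\nu,v\rangle/\eta^2$. Therefore
$$d\Psi_z(v)=v-\langle\nu,v\rangle\nu+\langle\nu,v\rangle(\cos\vartheta\,\nu+\sin\vartheta\,e_D),\qquad\vartheta=\vartheta(\zeta(x)).$$
This vector has length $|v|$, so $\Psi_z$ is isometric on $M^0$.

Choose $K\ge c\eta^{-d}$ centres at mutual distances at least $4\eta$. Bend each cap independently with probability $1/2$. All the resulting manifolds are isometric to $M^0$ and are sampled uniformly.

Compare two of them that differ only at the cap centred at $z$. Within $2\eta$ of $z$, the unbent manifold and its tangent spaces are orthogonal to $e_D$. The bent manifold has two features:

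- The point $\Psi_z(z)$ has last coordinate at least $c\eta^\beta$.
- Move from $z$ along the $j$th circle to a point $x$ with $|x-z|=\eta/2$, and let $v$ be the unit tangent of that circle. Then $\zeta(x)=3/4$ and $|\langle\nu,v\rangle|\ge c\eta$. Hence $|P_je_D|\ge c\eta^{\beta-1}$ at $\Psi_z(x)$.

Consequently, every projector graph of one manifold is at Hausdorff distance at least $c\eta^{\beta-1}$ from every projector graph of the other. For swap graphs, the distance is at least $c\eta^\beta$.

In the case without noise, the number of empty caps has mean at least $Kn^{-1/2}$ by (9), which is large. Its variance is at most its mean, because $(1-2q)^n\le(1-q)^{2n}$. By Chebyshev's inequality, some cap is empty with probability at least $1/2$.

Condition on the latent uniform sample and on the states of all caps other than the first empty one. The two states of that cap are equally likely and produce the same data. By the triangle inequality, the estimator misses by at least half the separation in one of the two states. If $h_n=\sigma^{1/\beta}$, the same argument applies to any fixed cap. The average failure probability is thus at least $1/4$, and so it is at least $1/4$ for some instance.

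**(II)** Let $F_0(t)=(\cos t_j,\sin t_j)_{j\le d}$ parametrize $M^0$. Let $\psi$ be smooth, supported in the unit ball, and equal to $|t|^2/2$ for $|t|\le1/2$. Put
$$u(t)=\kappa\eta^\beta\psi(t/\eta),\qquad \alpha=\kappa\eta^{\beta-1},$$
and let $M^1$ be parametrized by $(1+u)F_0$. This perturbation extends to an ambient map with the bounds above.

The metric of $M^1$ is $(1+u)^2I+d\,\nabla u\nabla u^\top$. Since $\beta\ge3$, its Christoffel matrices are, for unit $v$,
$$\Gamma(v)=\langle v,\nabla u\rangle I+v\nabla u^\top-\nabla u\,v^\top+O(\alpha\eta).$$
In these coordinates, $\nabla_vS=\partial_vS+[\Gamma(v),S]$.

Let $S$ be a field on $M^1$ with defect $e$. Subtract a multiple of $\Pi$ so that the symmetric matrix $S_0=S(0)$ has trace zero, and put $s=\|S_0\|$. By (2), $\|S\|_\infty\le s+Ce$. For $|t|\le\eta$, it follows that
$$S(t)=S_0+O(\eta(e+\alpha s)).$$

Integrate $\nabla_vS$ around the circle of radius $\eta/2$ centred at $0$ in the $(i,j)$ coordinate plane. The term $\partial_vS$ integrates to zero. The term $v\nabla u^\top-\nabla u\,v^\top$ integrates to $\frac\pi2\alpha\eta J_{ij}$, where $J_{ij}=e_je_i^\top-e_ie_j^\top$. Dividing by $\eta$ gives
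$$\alpha\|[J_{ij},S_0]\|\le Ce+C\alpha\eta s .$$
A symmetric matrix that commutes with all $J_{ij}$ is scalar, so $\max_{i,j}\|[J_{ij},S_0]\|\ge cs$. For small $\eta$, we conclude that $\|S\|_\infty\le Ce/\alpha$.

Thus $\mathscr N(M^1)=\mathbb R\Pi$ and $\omega(M^1)\ge ch_n^{\beta-1}$. In particular, $M^1$ is prime. The torus $M^0$ has $d$ factors, and $\omega(M^0)$ is a positive constant.

By (9), the two data sets can be coupled to agree with probability at least $n^{-1/2}$. Every estimator of $m$ therefore errs on one of the two instances with probability at least $\frac12n^{-1/2}$. If $\log n$ is replaced by $1$ in $h_n$, then $q\le1/(4n)$, and the data sets agree with probability at least $3/4$. ∎
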